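\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\GS}{\mathcal{S}}
\newcommand{\Wh}{\mathrm{Wh}}
\newcommand{\exEnd}{\hfill$\circ$}

\title{\textbf{\Large Twisting your eyes around a compact attractor:\\
stability preserving homotopies and Whitehead torsion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a compact subset $A$ of an $n$-manifold $M$ be globally asymptotically stable (GAS) under two continuous semiflows. Can one be deformed into the other while $A$ stays GAS? For $n\le 3$ we show that it always can. In higher dimensions we treat cell-like semiflows, a class that contains all continuous flows. For $n\ge5$ the deformation exists if $A$ is a point or $M=\R^n$. For $n\ge 6$ the deformation classes, if there are any, correspond to the elements of the Whitehead group of $M\setminus A$. For $n\neq4,5$ the same classification holds for locally Lipschitz vector fields. Without the cell-like hypothesis, in each dimension $n\ge6$, a single equilibrium on a non-Euclidean manifold can carry infinitely many classes.
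\end{abstract}

\section{Introduction}
Conley asked how far his index determines an isolated invariant set up to continuation \cite[p.~83]{Con78}. For attractors, Kvalheim \cite{Kva23} and Jongeneel \cite{Jon26a} turned this into a question about stability, which we study in its global form.

\medskip
\noindent\textbf{Question:} \textit{If a compact set $A\subset M^n$ is GAS under two dynamical systems, is there a path of systems between them along which $A$ stays GAS?}
\medskip

Jongeneel found such a path of semiflows when $A$ is a point, $n\ne5$ and both systems come from locally Lipschitz vector fields \cite[Thm.~3.6]{Jon26a}. He named the extension to general attractors and to paths of vector fields as the main open problem. He also asked whether, on $\R^n$, one can start from arbitrary semiflows \cite[Open problem~3]{Jon26a}.

In this note $A$ is any compact set and no generating vector field is needed. We call a semiflow \textit{cell-like} when, for some Lyapunov function, the points of any higher level set that flow to a given point outside $A$ form a set of trivial shape (Definition~\ref{def:CE}). Every continuous flow qualifies. We prove the following.
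\begin{enumerate}[(a)]
\item For $n\le3$ the answer is yes, for all $A$ and all continuous semiflows. For $n\ge5$ it is yes for cell-like semiflows if $A$ is a point or $M=\R^n$. For $n\ge6$ and any $A$, cell-like semiflows are classified by a torsion in the Whitehead group $\Wh(M\setminus A)$, and if one such semiflow exists, all values occur (Theorem~\ref{thm:main}).
\item For $n\ne4,5$, the same classification holds for locally Lipschitz vector fields and paths of vector fields (Theorem~\ref{thm:vf}). This settles the main open problem of \cite{Jon26a} for compact GAS sets in these dimensions. The answer to the Question can be no, even for smooth data (Example~\ref{ex:lens}).
\item For every $n$, a semiflow with $0\in\R^n$ GAS can be deformed to the flow of $\dot x=-x$ once it has a Lyapunov function with a single topologically regular point (Theorem~\ref{thm:point}).
\item For every $n\ge6$, the manifold statement \cite[Thm.~3.6]{Jon26a} becomes false if all semiflows are admitted (Theorem~\ref{thm:counter}).
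\end{enumerate}
Some cases of \cite[Open problem~3]{Jon26a} are not covered; we list them in Section~\ref{sec:end}.

\subsection{Related work}
The positive results so far concern equilibria of vector fields. They rest on Wilson's study of level sets of smooth Lyapunov functions \cite{Wil67}, on the coordinate changes of Gr\"une, Sontag and Wirth \cite{GSW99}, or on convexity \cite{JS24}. The linearization theorem of Kvalheim and Sontag \cite{KS25} removes the restriction $n\ne5$ from \cite{Jon26a}, and \cite{Jon25} adapts it to fields that are discontinuous at the equilibrium. The strongest result we know is Kvalheim's \cite{Kva25}: the space of smooth vector fields on $\R^n$ with a GAS equilibrium is path-connected and simply connected for $n\ne4,5$, and weakly contractible for $n\le3$. Path-connectedness for $n=5$ would imply the smooth Poincar\'e conjecture in dimension four. We extend the part about path components and do not treat higher homotopy groups. For compact attractors, \cite{Kva23} gives homotopies through fields without zeros near, but off, $A$. Those homotopies need not preserve stability.

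Once vector fields are gone, linearization is no longer available.

\begin{example}[A GAS flow that cannot be linearized]
Let $Z$ be the suspension of the Poincar\'e homology sphere. It is not a manifold, but the open cone on $Z$ is homeomorphic to $\R^5$ by the double suspension theorem \cite{Can79}. Multiplying the cone coordinate by $e^{-t}$ defines a flow under which the apex is GAS. Its space of nonconstant orbits is $Z$, so no homeomorphism takes its orbits to those of $\dot x=-x$. Examples of this kind go back to Chewning \cite{Che74}. By Theorem~\ref{thm:main}, the two flows are nevertheless joined by a stability preserving homotopy. \exEnd
\end{example}

\paragraph{Notation}
Manifolds are topological, Hausdorff, second countable and without boundary, unless we say otherwise. Throughout, $M$ is a connected $n$-manifold, $A\subsetneq M$ is compact and nonempty, and $E:=M\setminus A$. We fix a metric $d$ on $M$ whose closed balls are compact. The symbol $\cong$ means homeomorphic. A space is \textit{acyclic} if it has the \v{C}ech cohomology of a point for all coefficient groups. By $\Wh(Y)$ we mean the direct sum of the Whitehead groups of the fundamental groups of the components of $Y$.

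\subsection{Dynamical systems}
A \textit{semiflow} on a space $Y$ is a continuous map $\R_{\ge0}\times Y\ni(t,x)\mapsto\varphi^t(x)\in Y$ with $\varphi^0=\mathrm{id}_Y$ and $\varphi^{t+u}=\varphi^t\circ\varphi^u$. A \textit{flow} is defined in the same way with $t\in\R$. A \textit{path} of semiflows is a family $\varphi_s$, $s\in[0,1]$, such that $\varphi_s^t(x)$ is continuous in $(s,t,x)$. On a product $S\times\R$ we write $\sigma^t(z,a):=(z,a-t)$.

\subsection{Stability}
The set $A$ is \textit{GAS} under a semiflow $\varphi$ on $M$ if
\begin{enumerate}[(i)]
\item every neighbourhood $U$ of $A$ contains a neighbourhood $U'$ of $A$ with $\varphi^t(U')\subseteq U$ for all $t\ge0$; and
\item $d(\varphi^t(x),A)\to0$ as $t\to\infty$, for all $x\in M$.
\end{enumerate}
Let $\GS(M,A)$ be the set of these semiflows. Two of them are \textit{homotopic}, written $\varphi\simeq\psi$, if a path in $\GS(M,A)$ joins them. A \textit{Lyapunov function} for $\varphi$ is a proper continuous $V:M\to\R_{\ge0}$ with $V^{-1}(0)=A$ and $V(\varphi^t(x))<V(x)$ for $x\in E$, $t>0$. We need the classical converse theorem (\textit{cf.}~\cite{BS70}) with a parameter.

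\begin{lemma}[Lyapunov functions]\label{lem:lyap}
A semiflow on $M$ lies in $\GS(M,A)$ if and only if it has a Lyapunov function. Along a path $\varphi_s$ in $\GS(M,A)$ there are Lyapunov functions $V_s$ such that $(s,x)\mapsto V_s(x)$ is continuous and proper.
\end{lemma}
\begin{proof}
A Lyapunov function cannot increase along an orbit, so its sublevel sets form a basis of compact, positively invariant neighbourhoods of $A$. It is constant on each $\omega$-limit set, so these sets lie in $A$. Conversely, if $A$ is GAS, then $d(\varphi^t(x),A)\to0$ uniformly on compact sets. Hence $D(x):=\sup_{t\ge0}d(\varphi^t(x),A)$ is continuous, proper and nonincreasing along orbits. Put
\[
V(x):=D(x)+\int_0^\infty e^{-t}D(\varphi^t(x))\,\mathrm dt .
\]
If $V(\varphi^u(x))=V(x)$ with $u>0$, then $t\mapsto D(\varphi^t(x))$ is $u$-periodic and tends to $0$, so $x\in A$.

For a path, the same formulas apply to the semiflow $(s,x)\mapsto(s,\varphi^t_s(x))$ once $[0,1]\times A$ is known to be stable. Fix $s_0$, a Lyapunov function $V$ for $\varphi_{s_0}$ and $c>0$. For $s$ near $s_0$, the map $\varphi_s^1$ sends $\{V\le c\}$ into itself, and $\varphi_s^t$ sends it into $\{V\le2c\}$ for $t\le1$, hence for all $t$. Stability follows from compactness of $[0,1]$.
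\end{proof}

For $c>0$, the \textit{entrance time} $T(c,x):=\min\{t\ge0:V(\varphi^t(x))\le c\}$ is continuous in $(c,x)$, because $V(\varphi^t(x))>c$ before that time and $V(\varphi^t(x))<c$ after it. Thus $V$ can serve as a clock.

\begin{definition}[Descents]
A descent is a semiflow $\chi$ on $E$ that has a height, that is, a function $v:E\to\R$ with $v\circ\chi^t=v-t$ such that $e^v$, extended by $0$ on $A$, is continuous and proper on $M$. We write $\chi\sim\chi'$ if a path of descents joins $\chi$ and $\chi'$; heights need not vary continuously along it. A descent is cylindrical if $\chi^t=h\sigma^th^{-1}$ for a closed $(n-1)$-manifold $S$ and a homeomorphism $h:S\times\R\to E$.
\end{definition}

Heights are proper, and so are the maps $\chi^t$. In the cylindrical case, the second component of $h^{-1}$ differs from any height by a bounded function, so it is itself a height. It is the one we use. Every $\varphi\in\GS(M,A)$ with Lyapunov function $V$ gives a descent
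\[
\varphi_V^t(x):=\varphi^{T(e^{-t}V(x),\,x)}(x),\qquad x\in E,
\]
with height $\log V$.

\section{Further comments on related work}\label{sec:tools}
Several ideas below are borrowed. Pushing a modification off to infinity is an Alexander trick, used for Lyapunov functions in \cite[Lem.~1]{Kva25}. Brown's theorem was used to turn noninvertible dynamics into invertible dynamics on a manifold by Barge and Martin \cite{BM90}. That Whitehead torsion distinguishes the boundaries one can put on an end is due to Siebenmann \cite{Sie65}, following Milnor and Stallings. The fibres of $\varphi_V^t$ are analogues of the funnel sections of differential equations without uniqueness \cite{Pug75}.

We now state the results from topology that we use. A nonempty compact metric space is \textit{cell-like} if it has trivial shape. For a compact subset of an absolute neighbourhood retract (ANR), this means that it contracts in each of its neighbourhoods. Contractible compacta and inverse limits of sequences of cell-like compacta are cell-like. A map is \textit{cell-like} if it is proper and all its fibres are cell-like.

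\begin{enumerate}[(T1)]
\item Cell-like maps between manifolds are homotopy equivalences over every open set, and are closed under composition. A proper surjection between manifolds with connected fibres is onto on fundamental groups \cite{Lac77}.

\item If $f:Y'\to Y$ is a cell-like map between $n$-manifolds and $\varrho$ is a compatible metric on $Y$, there is a continuous family of homeomorphisms $h_s:Y'\to Y$, $s\in(0,1]$, with $\sup\varrho(h_s,f)\le s$. Indeed, homeomorphisms approximate $f$ within any open cover of $Y$, by \cite{Sie72} for $n\neq4$ (with the Poincar\'e conjecture \cite{MT07} if $n=3$) and \cite{Qui82} for $n=4$. Homeomorphisms close enough to $\mathrm{id}_Y$ in this sense are isotopic to it by small isotopies \cite{Cer69,EK71}, which lets us join the terms of a rapidly converging sequence.

\item If $Y$ is a compact metric space and $g:Y\to Y$ is a uniform limit of homeomorphisms, the inverse limit of $Y\xleftarrow{g}Y\xleftarrow{g}\cdots$ is homeomorphic to $Y$ \cite{Bro60}.

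\item If $Z$ is compact and $Z\times\R$ is an $n$-manifold, $n\ne4$, there is a cell-like map from a closed $(n-1)$-manifold onto $Z$. For $n\ge5$ this is Quinn's resolution theorem \cite{Qui82,Qui87}. For $n\le3$, $Z$ is itself a manifold \cite{Wil49}.

\item If a proper surjection between $3$-manifolds has acyclic fibres, then its fibres are cell-like, except over a closed discrete set \cite{Wri72}.

\item A homotopy equivalence $f:P'\to P$ of compact ANRs has a torsion in $\Wh(P)$, which extends the classical one, obeys the composition formula and vanishes if $f$ is cell-like \cite{Wes77,Cha77}. For each $P$ there is an $\varepsilon>0$ such that all $\varepsilon$-equivalences $P'\to P$ have zero torsion \cite{Fer77}. Here, $f$ is an \textit{$\varepsilon$-equivalence} if there are a map $g$ and homotopies from $fg$ and $gf$ to the identities whose tracks have diameter less than $\varepsilon$ in $P$, in the second case after applying $f$.

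\item Let $(W;S,S')$ be a compact $n$-dimensional h-cobordism, topological or smooth. It is a product if $n\le3$ (for $n=3$, see \cite[Ch.~10]{Hem76} and \cite{Liv63,MT07}). For $n\ge6$ it is a product if and only if the torsion of $S\hookrightarrow W$ vanishes; given $S$, every element of $\Wh(S)$ is such a torsion; and
\[
W\cup_{S'}\bigl(S'\times[0,\infty)\bigr)\cong S\times[0,\infty),\qquad
\bigl(S\times(-\infty,0]\bigr)\cup_SW\cong S'\times(-\infty,0],
\]
relative to $S$ and $S'$ respectively. In the smooth case all of these identifications are diffeomorphisms \cite{Mil66,Sta65,KS77}.

\item A closed manifold that is homotopy equivalent to a sphere is homeomorphic to it \cite{New66,FQ90,MT07}. The region between two disjoint, nested, bicollared $(n-1)$-spheres in $\R^n$ is homeomorphic to $\Sph^{n-1}\times[0,1]$ \cite{Kir69,Qui82}.
\end{enumerate}

\section{Stability preserving homotopies}
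We pass from semiflows to descents, from cell-like descents to cylindrical ones, and then compare two cylinders.

\begin{lemma}[From descents to semiflows]\label{lem:reduce}
Every descent $\chi$ with height $v$ equals $\bar\chi_{V}$ for some $\bar\chi\in\GS(M,A)$, with $V=e^v$. If $\varphi,\psi\in\GS(M,A)$ have Lyapunov functions $V,V'$ and $\varphi_V\sim\psi_{V'}$, then $\varphi\simeq\psi$.
\end{lemma}
\begin{proof}
In Step (i) we slow down a path of descents until it extends over $A$. In Step (ii) we connect its endpoints to the given semiflows.

(i) Let $\chi_s$ be a path of descents and put $\ell(x):=d(x,A)$. By compactness and a partition of unity, there is a continuous $\delta:E\to(0,\infty)$ with $d(\chi_s^u(x),x)\le\ell(x)/2$ for all $s$ and all $u\le\delta(x)$. If $d(x,y)\le\ell(x)/2$, then $\frac23\ell(y)\le\ell(x)\le2\ell(y)$, so $x$ stays in a compact subset of $E$ when $y$ does. Hence there is a continuous $\mu:E\to[1,\infty)$ with $\mu(y)\ge1/(\delta(x)\ell(x))$ for all such pairs. Let $\bar\chi_s^t$ be the identity on $A$, and for $x\in E$ put
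\[
\bar\chi_s^t(x):=\chi_s^\alpha(x),\quad\text{where}\quad\int_0^\alpha\mu(\chi_s^u(x))\,\mathrm du=t .
\]
This is a path of semiflows on $E$. If $t\le1/\ell(x)$, then $\alpha\le\delta(x)$, and so $d(\bar\chi_s^t(x),x)\le\ell(x)/2$. This gives joint continuity at the points of $A$. For any height $v_s$ of $\chi_s$, the function $e^{v_s}$ is a Lyapunov function for $\bar\chi_s$. Thus $\bar\chi_s$ is a path in $\GS(M,A)$. A constant path gives the first claim.

(ii) Now let $\chi_0=\varphi_V$ and $\chi_1=\psi_{V'}$. The semiflow $\theta:=\bar\chi_0$ fixes $A$ pointwise and has $V$ as a Lyapunov function. Let $T$ be its entrance time. For $r\in(0,\infty)$, put
\[
\eta_r^t(x):=\varphi^{\min\{1,r\}(t-m)}\bigl(\theta^m(x)\bigr),\qquad m:=\min\{t,T(r,x)\}.
\]
So we follow $\theta$ until $V\le r$, and then follow $\varphi$ at speed $\min\{1,r\}$. This is a semiflow with Lyapunov function $V$, and it is continuous in $(r,t,x)$. For $r\ge1$ it equals $\varphi$ on $\{V\le r\}$, so $\eta_r\to\varphi$ as $r\to\infty$, uniformly for $(t,x)$ in compact sets. As $r\to0$, the maps $\varphi^{r(t-m)}$ tend to the identity. Moreover, either $m=t$, or $\theta^m(x)\in\{V\le r\}$. On that set, the displacement under $\theta$ in bounded time tends to $0$ with $r$, as $\theta$ fixes $A$. Hence $\eta_r\to\theta$ in the same sense. Therefore $\varphi\simeq\bar\chi_0$, and likewise $\psi\simeq\bar\chi_1$.
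\end{proof}

Orbits of a descent may merge, but duality restricts how they do so.

\begin{lemma}[Acyclic fibres]\label{lem:acyclic}
For every descent $\chi$, $t>0$ and $y\in E$, the set $(\chi^t)^{-1}(y)$ is acyclic. In particular, it is nonempty and connected.
\end{lemma}
\begin{proof}
Choose a height with $v(y)=0$. The set
\[
F:=\{x\in E:0\le v(x)\le t,\ \chi^{v(x)}(x)=y\}
\]
is compact and contracts to $y$ along $\chi$. Put $F_t:=(\chi^t)^{-1}(y)=F\cap\{v=t\}$ and $O:=\{v<t\}$. Then $F\setminus F_t=F\cap O$ is closed in the manifold $O$. Both $O$ and $O\setminus F$ are positively invariant, so both deformation retract along $\chi$ onto $\{v\le-1\}$. Thus $O\setminus F\hookrightarrow O$ is a homotopy equivalence. Alexander duality, with the coefficients on the right twisted by the orientation character, gives
\[
\check H^k(F,F_t)=\check H_c^k(F\cap O)= H_{n-k}(O,O\setminus F)=0
\]
for all $k$. So $F_t$ has the \v{C}ech cohomology of $F$.
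\end{proof}

\begin{definition}[Cell-like semiflows]\label{def:CE}
A descent $\chi$ is cell-like if all maps $\chi^t$ are cell-like. A semiflow $\varphi\in\GS(M,A)$ is cell-like if $\varphi_V$ is cell-like for some Lyapunov function $V$.
\end{definition}

\begin{example}[Flows and sliding modes]\label{ex:CE}
Suppose that $\varphi^t(x)=\varphi^t(x')\notin A$ implies $x=x'$. Then $\varphi_V^t$ is injective, and it is onto by Lemma~\ref{lem:acyclic}, so $\varphi$ is cell-like. This covers all continuous flows and all locally Lipschitz vector fields. Merging is allowed too. For the Filippov semiflow of $\dot x_i=-\mathrm{sgn}(x_i)$, $i=1,\dots,n$, with $V(x)=\max_i|x_i|$, the fibres of $\varphi_V^t$ are cubes. \exEnd
\end{example}

\begin{proposition}[Low dimensions]\label{prop:low}
If $n\le3$, every descent is cell-like.
\end{proposition}
\begin{proof}
Put $Y:=E\times\R^{3-n}$ and $g:=\chi^t\times\mathrm{id}$. This map is proper, homotopic to $\mathrm{id}_Y$, and has the same fibres as $\chi^t$. Working on one component, we may take $Y$ to be connected. Fix $y\in Y$. By Lemma~\ref{lem:acyclic} and (T5), $g$ is cell-like over $U\setminus\{y\}$ for every small open ball $U$ around $y$. By (T1), $g^{-1}(U\setminus\{y\})$ is simply connected. By the Vietoris--Begle theorem, $g^{-1}(U)$ is acyclic and $g^{-1}(Y\setminus\{y\})$ is connected. Van Kampen's theorem now shows that $\pi_1(g^{-1}(U))$ is a free factor of $\pi_1(Y)$. However, the inclusion $g^{-1}(U)\hookrightarrow Y$ is homotopic to the restriction of $g$, which factors through the ball $U$. So $g^{-1}(U)$ is simply connected, and hence contractible. These sets form a neighbourhood basis of $g^{-1}(y)$.
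\end{proof}

The next proposition takes the place of linearization.

\begin{proposition}[Homotopy to a cylinder]\label{prop:cyl}
Let $n\ne4$ and let $\chi$ be a cell-like descent. Then $\chi\sim\chi'$ for a cylindrical descent $\chi'$.
\end{proposition}
\begin{proof}
There are three steps. We show that the complete orbits of $\chi$ form a manifold, we resolve a cross-section of this manifold, and we turn the resulting semiconjugacy into a path. Let $v$ be a height.

(i) Consider the inverse limit
\[
\widehat E:=\{(x_k)_{k\ge0}:x_k\in E,\ \chi^1(x_{k+1})=x_k\},\qquad\widehat\chi^t((x_k)_k):=(\chi^t(x_k))_k .
\]
Deleting $x_0$ inverts $\widehat\chi^1$, so $\widehat\chi$ extends to a flow. The set $Z:=\{v(x_0)=0\}\subset\widehat E$ is compact, and $(z,a)\mapsto\widehat\chi^{-a}(z)$ is a homeomorphism $Z\times\R\to\widehat E$ that conjugates $\sigma$ to $\widehat\chi$.

The proper map $\chi^1$ extends to the one-point compactification $E^+$. By (T2), applied with a metric from $E^+$, the extension is a uniform limit of homeomorphisms. Its inverse limit is $\widehat E$ with one point added, and by (T3) this space is homeomorphic to $E^+$. So at most one point of $\widehat E$ fails to have a neighbourhood homeomorphic to $\R^n$. Such a point would be fixed by $\widehat\chi$, which has no fixed points. Hence $\widehat E\cong Z\times\R$ is an $n$-manifold.

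(ii) The projection $\widehat E\to E$, $(x_k)_k\mapsto x_0$, is proper. Its fibre over $y$ is the inverse limit of the cell-like sets $(\chi^k)^{-1}(y)$, so the projection is cell-like. By (T4), there is a cell-like map $q:S\to Z$ from a closed $(n-1)$-manifold. By (T1), composing $q\times\mathrm{id}_\R$ with the projection gives a cell-like map $f:S\times\R\to E$. It satisfies
\begin{equation}\label{eq:semi}
f\circ\sigma^t=\chi^t\circ f,\qquad v(f(z,a))=a .
\end{equation}

(iii) Apply (T2) to $f$ with $\varrho(x,y):=d(x,y)+|v(x)-v(y)|$. Put $\chi_s^t:=h_s\sigma^th_s^{-1}$ for $s\in(0,1]$, and $\chi_0:=\chi$. The second component of $h_s^{-1}$ is within $1$ of $v$, so it is a height, and $\chi_s$ is a cylindrical descent for $s>0$. The family is continuous for $s>0$, since inversion is continuous on the homeomorphisms of a manifold. For continuity at $s=0$, let $|v(y)|\le R$ and $t\le R$, and put $y':=f(h_s^{-1}(y))$. By \eqref{eq:semi},
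\[
\varrho(y,y')\le s\qquad\text{and}\qquad\varrho\bigl(\chi_s^t(y),\chi^t(y')\bigr)\le s .
\]
As $\chi$ is uniformly continuous on $[0,R]\times\{|v|\le R+1\}$, we get $\chi_s^t(y)\to\chi^t(y)$, uniformly in these $(t,y)$. Take $\chi':=\chi_1$.
\end{proof}

Now let $\chi,\chi'$ be cylindrical descents, given by $h:S\times\R\to E$ and $h':S'\times\R\to E$, with heights $v,v'$. After translating the second coordinate of $h'$, we have $\{v\le0\}\subset\{v'<0\}$. Then
\begin{equation}\label{eq:W}
W:=\{v\ge0\}\cap\{v'\le0\}
\end{equation}
is a compact cobordism from $S=\{v=0\}$ to $S'=\{v'=0\}$. The set $\{v\ge0\}$ deformation retracts onto $S$ along $\chi$, and onto $W$ along $\chi'$. Running the flows backwards, $\{v'\le0\}$ deformation retracts onto both $S'$ and $W$. So $W$ is an h-cobordism, and $W\hookrightarrow E$ is a homotopy equivalence.

\begin{lemma}[Comparing cylinders]\label{lem:two}
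If $W$ is a product, then $\chi\sim\chi'$. This is the case if $n\le3$, if $M\cong\R^n$, or if $A$ is a point.
\end{lemma}
\begin{proof}
Let $w:S\times[0,1]\to W$ be a homeomorphism with $w(z,0)=h(z,0)$. Extend it to a homeomorphism $S\times\R\to E$ by $h(z,a)$ for $a\le0$ and by $(\chi')^{1-a}(w(z,1))$ for $a\ge1$. This defines a cylindrical descent $\eta$ with $\eta^t=\chi^t$ on $\{v\le0\}$ and $\eta^t=(\chi')^t$ on $\{v'\ge t\}$, for $t\geq0$. For $u\ge0$, consider the descents
\begin{equation}\label{eq:alex}
\chi^{-u}\circ\eta^t\circ\chi^u\qquad\text{and}\qquad(\chi')^{u}\circ\eta^t\circ(\chi')^{-u}.
\end{equation}
Both equal $\eta$ for $u=0$. The first agrees with $\chi^t$ on $\{v\le u\}$, and the second agrees with $(\chi')^t$ on $\{v'\ge t-u\}$. Letting $u$ run through $[0,\infty]$ gives $\chi\sim\eta\sim\chi'$.

For $n\le3$, use (T7). Let $n\ge4$. If $M=\R^n$, the sets $\{v>a\}$ and the complements of closed balls form two bases of neighbourhoods of infinity. Within each basis all inclusions are homotopy equivalences, so interleaving them shows that $S$ is homotopy equivalent to $\Sph^{n-1}$. The same holds for $S'$, and (T8) shows that $W$ is a product. If $A$ is a point, interleave the sets $\{v<a\}$ with punctured coordinate balls. Again $S\cong\Sph^{n-1}$, so $M$, which is the open cone on $S$, is homeomorphic to $\R^n$.
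\end{proof}

In general $W$ has torsion. To see that this is an obstruction, we define torsion for \textit{all} semiflows in $\GS(M,A)$, since a homotopy may leave the cell-like class.

A \textit{collar at infinity} is a closed set $K\subset M$ that misses $A$, has relatively compact complement, and is homeomorphic to $S\times[0,\infty)$ for a closed $(n-1)$-manifold $S$. We identify $S$ with $\partial K$. Let $V$ be a Lyapunov function for $\varphi\in\GS(M,A)$, and let $c$ exceed the maximum of $V$ on the closure of $M\setminus K$. Then $\{V\ge c\}\subset K$, so
\[
H(u,x):=\varphi^{uT(c,x)}(x),\qquad u\in[0,1],
\]
is a strong deformation retraction of $K$ onto $P:=K\cap\{V\le c\}$. Hence $P$ is a compact ANR, and $S\hookrightarrow P$ is a homotopy equivalence. Let $\tau(\varphi)\in\Wh(K)$ be the image of its torsion.

\begin{proposition}[Invariance of torsion]\label{prop:tors}
Given a collar at infinity, $\tau(\varphi)$ does not depend on $V$ or $c$, and $\varphi\simeq\psi$ implies $\tau(\varphi)=\tau(\psi)$.
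\end{proposition}
\begin{proof}
Any two choices of $P$ lie in a third, so let $P\subseteq P'=K\cap\{V'\le c'\}$. The homotopy $H$ preserves $P'$ and contracts each fibre of $H(1,\cdot):P'\to P$ within itself. This map is therefore cell-like. It is the identity on $S$, so (T6) gives the first claim.

For a path $\varphi_s$, take $V_s$ from Lemma~\ref{lem:lyap} and one $c$ for all $s$. The resulting sets $P_s$ lie in one compact set, and $H_s$ and $r_s:=H_s(1,\cdot)$ are jointly continuous in all variables. Fix $s_0$, and consider $f:=r_{s_0}|_{P_s}$ and $g:=r_s|_{P_{s_0}}$. The homotopies
\[
r_{s_0}(H_s(u,y)),\quad y\in P_{s_0},\qquad\qquad r_s(H_{s_0}(u,x)),\quad x\in P_s,
\]
join the identities to $fg$ and $gf$. As $s\to s_0$, they become uniformly close to $r_{s_0}(H_{s_0}(u,y))=y$ and $r_s(H_s(u,x))=x$, respectively. So, given $\varepsilon>0$, the map $f:P_s\to P_{s_0}$ is an $\varepsilon$-equivalence for $s$ near $s_0$. It is the identity on $S$. By (T6), $s\mapsto\tau(\varphi_s)$ is locally constant.
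\end{proof}

\begin{theorem}[Stability preserving semiflows for compact attractors]\label{thm:main}
Let $M$ be a connected topological $n$-manifold and let $A\subsetneq M$ be compact and nonempty.
\begin{enumerate}[(i)]
\item If $n\le3$, any two semiflows in $\GS(M,A)$ are homotopic.
\item If $n\ge5$, and $A$ is a point or $M\cong\R^n$, any two cell-like semiflows in $\GS(M,A)$ are homotopic.
\item If $n\ge6$ and $\GS(M,A)$ contains a cell-like semiflow, there is a collar at infinity $K$ such that $K\hookrightarrow M\setminus A$ is a homotopy equivalence. Two cell-like semiflows in $\GS(M,A)$ are homotopic if and only if their torsions agree, and every element of $\Wh(K)=\Wh(M\setminus A)$ is the torsion of a cell-like semiflow.
\end{enumerate}
\end{theorem}
\begin{proof}
Items (i) and (ii) follow from Propositions~\ref{prop:low} and~\ref{prop:cyl}, with Lemmas~\ref{lem:two} and~\ref{lem:reduce}.

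For (iii), Proposition~\ref{prop:cyl} gives a cylindrical descent. Use it to identify $E$ with $S_0\times\R$, and put $K:=S_0\times[0,\infty)$. Homotopic semiflows have equal torsion by Proposition~\ref{prop:tors}. Conversely, let $\varphi,\psi$ be cell-like with $\tau(\varphi)=\tau(\psi)$. By Proposition~\ref{prop:cyl} and Lemma~\ref{lem:reduce}, we have $\varphi\simeq\bar\chi$ and $\psi\simeq\bar\chi'$ for cylindrical descents $\chi,\chi'$. Translate their heights so that $P=K\cap\{v\le0\}$ and $P'=K\cap\{v'\le0\}$ compute the torsions and $P'=P\cup W$, with $W$ as in \eqref{eq:W}. By the composition formula and excision, $\tau(\bar\chi')-\tau(\bar\chi)$ is the image of the torsion of $S\hookrightarrow W$ under the isomorphism $\Wh(W)\to\Wh(E)$. So this torsion vanishes, and $W$ is a product by (T7). Lemmas~\ref{lem:two} and~\ref{lem:reduce} give $\varphi\simeq\psi$.

Finally, let $(W;S_0,S')$ be an h-cobordism with prescribed torsion. By (T7),
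\[
E=S_0\times\R\ \cong\ \bigl(S_0\times(-\infty,0]\bigr)\cup W\cup\bigl(S'\times[0,\infty)\bigr)\ \cong\ S'\times\R .
\]
The first homeomorphism is the identity on $S_0\times(-\infty,0]$, and the second is the identity on $S'\times[0,\infty)$. So the last coordinate $v'$ is the height of a cylindrical descent $\chi'$, and $K\cap\{v'\le0\}=W$. The cell-like semiflow $\bar\chi'$ has the prescribed torsion.
\end{proof}

\section{Vector fields}
Let $M$ be smooth, and call a locally Lipschitz vector field \textit{admissible} if it generates a semiflow in $\GS(M,A)$. A \textit{path} of admissible fields is a family that is locally Lipschitz in $(s,x)$. By continuous dependence on parameters, it generates a path in $\GS(M,A)$.

\begin{theorem}[Stability preserving vector fields]\label{thm:vf}
Let $n\ne4,5$ and let $X,X'$ be admissible. They are joined by a path of admissible fields if and only if their semiflows are homotopic. This always holds for $n\le3$. For $n\ge6$ it holds exactly when the torsions agree, and every element of $\Wh(M\setminus A)$ is the torsion of a smooth admissible field. If $X,X'$ are smooth, the path can be taken smooth.
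\end{theorem}
\begin{proof}
By \cite{Wil69,FP19}, there is a smooth Lyapunov function $V$ with $\mathrm dV(X)<0$ on $E$. (To make $A$ invariant in both time directions, first multiply $X$ by a smooth nonnegative function with zero set $A$.) Then $v:=\log V$ is a proper submersion on $E$. For a Riemannian metric, $Z_0:=-\mathrm{grad}\,v/\|\mathrm{grad}\,v\|^2$ generates a smooth cylindrical descent with height $v$. In the same way, $X'$ gives $v'$ and $Z_1$.

Suppose that $n\le3$, or that $n\ge6$ and the torsions agree. Torsion is computed from the Lyapunov function alone. So, as in the proof of Theorem~\ref{thm:main}, (T7) shows that $W$ in \eqref{eq:W} is a smooth product. By uniqueness of collars, the extension of $w$ in Lemma~\ref{lem:two} can be made a diffeomorphism. The generators of \eqref{eq:alex} are then smooth in $(u,x)$, and on each compact subset of $E$ they do not depend on $u$ for large $u$. After reparametrization, they give a smooth family $Z_s$, $s\in[0,1]$, of vector fields on $E$ that generate descents.

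Take a smooth partition of unity $(\rho_i)$ on $E$ with compact supports, and put $\lambda:=\sum_i\varepsilon_i\rho_i$. If the numbers $\varepsilon_i>0$ decrease fast enough, then $\lambda Z_s$, extended by $0$ on $A$, is smooth on $[0,1]\times M$. Each $\lambda Z_s$ is admissible, as the exponential of a height is a Lyapunov function. The segment from $X$ to $\lambda Z_0$ consists of admissible fields, because $V$ is a common Lyapunov function. The same holds for the segment from $\lambda Z_1$ to $X'$. Smooth concatenation gives the path.

Conversely, a path of fields gives homotopic semiflows, and these have equal torsion. For the realization, carry out the last step of the proof of Theorem~\ref{thm:main} smoothly, starting from the cylinder of $Z_0$, and multiply the generator by a function $\lambda$ as above. Changing the reference cylinder only adds a constant to $\tau$, by the composition formula.
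\end{proof}

\begin{example}[A negative answer]\label{ex:lens}
Let $L$ be a three-dimensional lens space with fundamental group $\mathbb Z/5$, and put $M:=L\times\R^k$ and $A:=L\times\{0\}$, with $k\ge3$. The field $(z,x)\mapsto(0,-x)$ is admissible, and $\Wh(E)=\Wh(\mathbb Z/5)$ is infinite cyclic \cite{Mil66}. So $A$ is GAS under infinitely many smooth vector fields, no two of which are homotopic, even through arbitrary continuous semiflows in $\GS(M,A)$. If $L$ is replaced by $\Sph^1$ and $k\ge5$, the Whitehead group vanishes, and any two admissible fields are joined by a path. \exEnd
\end{example}

\section{A view beyond cell-like semiflows}
We return to equilibria and drop the hypothesis on the fibres. A point of $E$ is \textit{regular} for $V$ if $V$ is one of the coordinates of a topological chart around it. A Lyapunov function is nowhere locally constant on $E$, so it has a regular point if it is $C^1$ on some nonempty open subset of $E$.

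\begin{theorem}[One regular point suffices on $\R^n$]\label{thm:point}
Let $n\ge1$, and let $\varphi\in\GS(\R^n,\{0\})$ have a Lyapunov function with a regular point. Then $\varphi$ is homotopic to the flow of $\dot x=-x$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, we may assume $n\ge4$. The plan is to collapse the complement of a box around the regular point, to show that the collapse is cell-like, and then to magnify the box.

(i) Replace $V$ by $cV^k$ for suitable $c,k>0$, and put $v:=\log V$ and $\chi:=\varphi_V$. We may then assume that there is an open embedding $j:\R^{n-1}\times(-2,2)\to E$ with $v(j(z,a))=a$. Let $q:\R^{n-1}\to\Sph^{n-1}$ be continuous, map the open unit ball $B$ homeomorphically onto the complement of a point $*$, and map the rest to $*$. On $\{|v|<2\}$, define $g(j(z,a)):=q(z)$, and $g:=*$ off the image of $j$. This is continuous, as $j(\overline B\times(-2,2))$ is closed in $\{|v|<2\}$. Extend $v$ to $\R^n\cup\{\infty\}$ by $v(0):=-\infty$ and $v(\infty):=\infty$. Define $f:\R^n\cup\{\infty\}\to\Sph^n$ by
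\[
f:=\bigl(\sqrt{1-v^2}\,g,\ v\bigr)\quad\text{on }\{|v|\le1\},
\]
and let $f$ send $\{v\le-1\}$ to the south pole and $\{v\ge1\}$ to the north pole.

(ii) We claim that each layer $L(a,b):=\{a<v<b\}$, with $-\infty<a<b\le\infty$, is simply connected. The inclusion $L(a,b)\hookrightarrow L(a,\infty)$ is a homotopy equivalence, as both sets deformation retract onto $\{a<v\le a'\}$ for $a<a'<b$. The surjection $\chi^t:L(a+t,\infty)\to L(a,\infty)$ is onto on fundamental groups, by Lemma~\ref{lem:acyclic} and (T1). It is homotopic to the inclusion, which for large $t$ factors through the complement of a ball in $\R^n$. That complement is simply connected, and the claim follows.

Next we show that $f$ is cell-like. The sets $\{v\le a\}$ contract to $0$ along $\varphi$. Their complements $\{v>a\}=L(a,\infty)\cup\{\infty\}$ are acyclic by Alexander duality and simply connected by the claim, so they are contractible. Hence all sets $\{v\ge a\}$ are cell-like as well. The other fibres of $f$ are points, or have the form $\{v=a\}\setminus j(B\times\{a\})$ with $|a|<1$. Such a fibre has the neighbourhood basis
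\[
U_\varepsilon:=L(a-\varepsilon,a+\varepsilon)\setminus Q_\varepsilon,\qquad Q_\varepsilon:=j\bigl((1-\varepsilon)\overline B\times[a-\varepsilon,a+\varepsilon]\bigr),\qquad0<\varepsilon<1 .
\]
The complement of $U_\varepsilon$ in the sphere consists of the disjoint cell-like sets $\{v\le a-\varepsilon\}$ and $\{v\ge a+\varepsilon\}$ and the cell $Q_\varepsilon$, which meets each of them in a disc. It is acyclic by the Mayer--Vietoris sequence, so $U_\varepsilon$ is acyclic by duality. The layer $L(a-\varepsilon,a+\varepsilon)$ is the union of $U_\varepsilon$ and the open cell $j(B\times(a-\varepsilon,a+\varepsilon))$, and their intersection is homotopy equivalent to $\Sph^{n-2}$. Since $n\ge4$, van Kampen's theorem shows that $U_\varepsilon$ is simply connected. Hence $U_\varepsilon$ is contractible, and $f$ is cell-like.

(iii) By (T2), there is a continuous family of homeomorphisms $h_s$ tending uniformly to $f$. For small $s$, the points $h_s(0)$ and $h_s(\infty)$ are near the poles. Composing with small homeomorphisms that depend continuously on these two points, we arrange that they are the poles. After reparametrization, $\|h_s-f\|\le s^2$ for $s\in(0,1]$. On $E$, write $h_s=(\sqrt{1-a_s^2}\,u_s,a_s)$ with $u_s\in\Sph^{n-1}$. Fix an increasing homeomorphism $\kappa:(-1,1)\to\R$ that is the identity on $[-\frac12,\frac12]$, and put
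\[
G_s:=\bigl(u_s,\kappa(a_s)/s\bigr):E\to\Sph^{n-1}\times\R,\qquad\theta_s^t:=G_s\circ\chi^{st}\circ G_s^{-1}.
\]
We claim that $\theta_s\to\sigma$ uniformly on compact sets as $s\to0$. Let $|b|,t\le R$, and put $x:=G_s^{-1}(u,b)$ and $x':=\chi^{st}(x)$. For small $s$ we have $a_s(x)=sb$. Hence $|v(x)-sb|\le s^2$ and $|a_s(x')-s(b-t)|\le2s^2$, so the second component of $G_s(x')$ is within $2s$ of $b-t$. Both $x$ and $x'$ lie in the compact set $\{|v|\le\frac12\}$. There, $u_s\to g$ uniformly, $g$ is uniformly continuous, and $d(x,x')\to0$ uniformly. So $u_s(x')-u_s(x)\to0$, which proves the claim, as $u_s(x)=u$.

Each $G_s^{-1}G_1$ extends to a homeomorphism of $\R^n$ fixing $0$. Therefore $G_1^{-1}\theta_sG_1$ is a descent, with height $s^{-1}v\circ G_s^{-1}\circ G_1$. These descents form a path from $\chi$, at $s=1$, to the cylindrical descent $G_1^{-1}\sigma G_1$. The flow of $\dot x=-x$ is cylindrical on $E$ too, and Lemmas~\ref{lem:two} and~\ref{lem:reduce} finish the proof.
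\end{proof}

The systems in \cite[Prop.~3.2, Thm.~3.6]{Jon26a} live on a copy of $\R^n$ and have smooth Lyapunov functions. So Theorem~\ref{thm:point} contains both homotopy statements, in every dimension. It also applies to any semiflow after one stable coordinate is added.

\begin{corollary}[One extra state]
For every $n\ge1$ and every $\varphi\in\GS(\R^n,\{0\})$, the semiflow $(x,y)\mapsto(\varphi^t(x),e^{-t}y)$ is homotopic to the flow of $(\dot x,\dot y)=-(x,y)$ in $\GS(\R^{n+1},\{0\})$.
\end{corollary}
\begin{proof}
The Lyapunov function $\max\{V(x),|y|\}$ equals $y$ on the open set $\{y>V(x)\}$.
\end{proof}

On other manifolds, the word ``cell-like'' cannot be removed from Theorem~\ref{thm:main}~(ii).

\begin{theorem}[Infinitely many classes for one equilibrium]\label{thm:counter}
For every $n\ge6$ there are a smooth $n$-manifold $M$ and a point $p^\star\in M$ such that $\GS(M,\{p^\star\})$ has infinitely many homotopy classes.
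\end{theorem}
\begin{proof}
The binary icosahedral group $\Gamma$ has $H_1(\Gamma)=H_2(\Gamma)=0$. By Kervaire \cite{Ker69}, it is the fundamental group of the boundary $S$ of a compact, contractible, smooth $n$-manifold $C$. The rank of the Whitehead group of a finite group is the number of its irreducible real representations minus the number of rational ones \cite{Mil66}. For $\Gamma$ this is $9-7=2$, so $\Wh(S)$ is infinite. Put $K:=S\times[0,\infty)$ and $M:=C\cup_SK$, and fix $p^\star$ in the interior of $C$.

Let $(W;S,S')$ be an h-cobordism with any given torsion. By (T7), we can identify $K$ with $W\cup(S'\times[1,\infty))$, relative to $S$. The manifold $C':=C\cup W$ is compact and contractible. Ancel and Guilbault \cite{AG95} proved that every such manifold of dimension at least five is the mapping cylinder of a map from its boundary to an arc. So, for some continuous $\beta:S'\to[0,1]$,
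\[
M\cong\bigl((S'\times[0,\infty))\sqcup[0,1]\bigr)\big/\bigl((z,0)\sim\beta(z)\bigr),
\]
where $C'$ consists of the arc and the points $(z,a)$ with $a\le1$. After a homeomorphism supported in the interior of $C'$, the endpoint $0$ of the arc is $p^\star$. Let points move at unit speed down the rays and then along the arc:
\[
\varphi^t(z,a):=\begin{cases}(z,a-t)&t\le a,\\ \max\{0,\beta(z)+a-t\}\in[0,1]&t\ge a,\end{cases}
\]
and $\varphi^t(y):=\max\{0,y-t\}$ for $y\in[0,1]$. This is a semiflow, with Lyapunov function $V(z,a):=a+\beta(z)$, $V(y):=y$. We have $V\le2$ on $C'$, and $K\cap\{V\le3\}$ is $W$ with the collar $\{1\le a\le3-\beta(z)\}$ attached. So $\tau(\varphi)$ is the given torsion, and Proposition~\ref{prop:tors} separates infinitely many classes.
\end{proof}

This $M$ is not simply connected at infinity, so it is not homeomorphic to $\R^n$.

\section{Conclusion and future work}\label{sec:end}
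For $n\ne4,5$, Whitehead torsion is the only obstruction to a stability preserving homotopy between two flows, or two locally Lipschitz vector fields, with the same compact GAS set. The obstruction remains when arbitrary semiflows are allowed along the way. For the origin in $\R^n$, we have answered \cite[Open problem~3]{Jon26a} affirmatively for $n\le3$, for cell-like semiflows when $n\ge5$, and whenever some Lyapunov function has a regular point. Two cases are left, both without regular points.

\smallskip
\noindent Open problem 1: \textit{is $\GS(\R^4,\{0\})$ path-connected?} For cell-like semiflows, the only missing ingredient is (T4) with $n=4$.

\smallskip
\noindent Open problem 2: \textit{for $n\ge5$, is every semiflow in $\GS(\R^n,\{0\})$ homotopic to a cell-like one?} For $n\ge6$, Theorems~\ref{thm:main} and~\ref{thm:counter} show that this fails on some other contractible manifolds.

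\renewcommand{\refname}{Bibliography}
{\small
\begin{thebibliography}{GSW99x}
\setlength{\itemsep}{0pt}
\bibitem[AG95]{AG95} F.~D. Ancel and C.~R. Guilbault. ``Compact contractible $n$-manifolds have arc spines ($n\ge5$)''. \textit{Pacific J. Math.} 168 (1995), 1--10.
\bibitem[BM90]{BM90} M. Barge and J. Martin. ``The construction of global attractors''. \textit{Proc. Amer. Math. Soc.} 110 (1990), 523--525.
\bibitem[Bro60]{Bro60} M. Brown. ``Some applications of an approximation theorem for inverse limits''. \textit{Proc. Amer. Math. Soc.} 11 (1960), 478--483.
\bibitem[BS70]{BS70} N.~P. Bhatia and G.~P. Szeg\"o. \textit{Stability theory of dynamical systems}. Springer, 1970.
\bibitem[Can79]{Can79} J.~W. Cannon. ``Shrinking cell-like decompositions of manifolds. Codimension three''. \textit{Ann. Math.} 110 (1979), 83--112.
\bibitem[Cer69]{Cer69} A.~V. \v{C}ernavski\u{\i}. ``Local contractibility of the group of homeomorphisms of a manifold''. \textit{Math. USSR-Sb.} 8 (1969), 287--333.
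\bibitem[Cha77]{Cha77} T.~A. Chapman. ``Simple homotopy theory for ANR's''. \textit{General Topology Appl.} 7 (1977), 165--174.
\bibitem[Che74]{Che74} W.~C. Chewning. ``A dynamical system on $E^4$ neither isomorphic nor equivalent to a differential system''. \textit{Bull. Amer. Math. Soc.} 80 (1974), 150--153.
\bibitem[Con78]{Con78} C. Conley. \textit{Isolated invariant sets and the Morse index}. AMS, 1978.
\bibitem[EK71]{EK71} R.~D. Edwards and R.~C. Kirby. ``Deformations of spaces of imbeddings''. \textit{Ann. Math.} 93 (1971), 63--88.
\bibitem[Fer77]{Fer77} S. Ferry. ``The homeomorphism group of a compact Hilbert cube manifold is an ANR''. \textit{Ann. Math.} 106 (1977), 101--119.
\bibitem[FP19]{FP19} A. Fathi and P. Pageault. ``Smoothing Lyapunov functions''. \textit{Trans. Amer. Math. Soc.} 371 (2019), 1677--1700.
\bibitem[FQ90]{FQ90} M.~H. Freedman and F. Quinn. \textit{Topology of 4-manifolds}. Princeton Univ. Press, 1990.
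\bibitem[GSW99]{GSW99} L. Gr\"une, E.~D. Sontag and F.~R. Wirth. ``Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes''. \textit{Syst. Control Lett.} 38 (1999), 127--134.
\bibitem[Hem76]{Hem76} J. Hempel. \textit{3-Manifolds}. Princeton Univ. Press, 1976.
\bibitem[Jon25]{Jon25} W. Jongeneel. ``A generalized global Hartman-Grobman theorem for asymptotically stable semiflows''. arXiv:2505.21401 (2025).
\bibitem[Jon26]{Jon26a} W. Jongeneel. ``Asymptotic stability equals exponential stability---while you twist your eyes''. \textit{Syst. Control Lett.} 208 (2026), 106324. Numbering as in arXiv:2411.03277.
\bibitem[JS24]{JS24} W. Jongeneel and R. Schwan. ``On continuation and convex Lyapunov functions''. \textit{IEEE Trans. Automat. Control} 69 (2024), 6895--6906.
\bibitem[Ker69]{Ker69} M.~A. Kervaire. ``Smooth homology spheres and their fundamental groups''. \textit{Trans. Amer. Math. Soc.} 144 (1969), 67--72.
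\bibitem[Kir69]{Kir69} R.~C. Kirby. ``Stable homeomorphisms and the annulus conjecture''. \textit{Ann. Math.} 89 (1969), 575--582.
\bibitem[KS25]{KS25} M.~D. Kvalheim and E.~D. Sontag. ``Global linearization of asymptotically stable systems without hyperbolicity''. \textit{Syst. Control Lett.} 203 (2025), 106163.
\bibitem[KS77]{KS77} R.~C. Kirby and L.~C. Siebenmann. \textit{Foundational essays on topological manifolds, smoothings, and triangulations}. Princeton Univ. Press, 1977.
\bibitem[Kva23]{Kva23} M.~D. Kvalheim. ``Obstructions to asymptotic stabilization''. \textit{SIAM J. Control Optim.} 61 (2023), 536--542.
\bibitem[Kva25]{Kva25} M.~D. Kvalheim. ``Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions''. arXiv:2503.10828 (2025).
\bibitem[Lac77]{Lac77} R.~C. Lacher. ``Cell-like mappings and their generalizations''. \textit{Bull. Amer. Math. Soc.} 83 (1977), 495--552.
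\bibitem[Liv63]{Liv63} G.~R. Livesay. ``Involutions with two fixed points on the three-sphere''. \textit{Ann. Math.} 78 (1963), 582--593.
\bibitem[Mil66]{Mil66} J. Milnor. ``Whitehead torsion''. \textit{Bull. Amer. Math. Soc.} 72 (1966), 358--426.
\bibitem[MT07]{MT07} J. Morgan and G. Tian. \textit{Ricci flow and the Poincar\'e conjecture}. AMS, 2007.
\bibitem[New66]{New66} M.~H.~A. Newman. ``The engulfing theorem for topological manifolds''. \textit{Ann. Math.} 84 (1966), 555--571.
\bibitem[Pug75]{Pug75} C.~C. Pugh. ``Funnel sections''. \textit{J. Differential Equations} 19 (1975), 270--295.
\bibitem[Qui82]{Qui82} F. Quinn. ``Ends of maps. III: Dimensions 4 and 5''. \textit{J. Differential Geom.} 17 (1982), 503--521.
\bibitem[Qui87]{Qui87} F. Quinn. ``An obstruction to the resolution of homology manifolds''. \textit{Michigan Math. J.} 34 (1987), 285--291.
\bibitem[Sie65]{Sie65} L.~C. Siebenmann. \textit{The obstruction to finding a boundary for an open manifold of dimension greater than five}. PhD thesis, Princeton, 1965.
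\bibitem[Sie72]{Sie72} L.~C. Siebenmann. ``Approximating cellular maps by homeomorphisms''. \textit{Topology} 11 (1972), 271--294.
\bibitem[Sta65]{Sta65} J. Stallings. ``On infinite processes leading to differentiability in the complement of a point''. \textit{Differential and Combinatorial Topology}. Princeton Univ. Press, 1965, 245--254.
\bibitem[Wes77]{Wes77} J.~E. West. ``Mapping Hilbert cube manifolds to ANR's: a solution of a conjecture of Borsuk''. \textit{Ann. Math.} 106 (1977), 1--18.
\bibitem[Wil49]{Wil49} R.~L. Wilder. \textit{Topology of manifolds}. AMS, 1949.
\bibitem[Wil67]{Wil67} F.~W. Wilson. ``The structure of the level surfaces of a Lyapunov function''. \textit{J. Differential Equations} 3 (1967), 323--329.
\bibitem[Wil69]{Wil69} F.~W. Wilson. ``Smoothing derivatives of functions and applications''. \textit{Trans. Amer. Math. Soc.} 139 (1969), 413--428.
\bibitem[Wri72]{Wri72} A. Wright. ``Mappings from 3-manifolds onto 3-manifolds''. \textit{Trans. Amer. Math. Soc.} 167 (1972), 479--495.
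\end{thebibliography}}

\end{document}
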